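# Keeping the pseudo-data: minimax convergence of ABC to a distribution outside the model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) returns a parameter together with a simulated sample, and the sample is usually discarded. We ask how close its law is to the distribution that generated the data when the model is wrong. We show that misspecification of constant size is corrected once the inverse temperature of the exponential kernel is proportional to the sample size. Our main result is a finite sample oracle inequality in Rényi divergence. It holds for every bounded integral probability metric and has no prior mass term. For the Kolmogorov–Smirnov distance, the Wasserstein distance on an interval and Sobolev maximum mean discrepancies, the law of one pseudo-observation attains the minimax rate with no logarithmic loss. For a fixed simulator we find the exact temperature at which it passes from inconsistency to this rate. Finally, accept–reject ABC with the max-norm satisfies a sparse oracle inequality and adapts to every Hölder smoothness, up to a logarithm.

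## 1 Introduction

ABC is used when a model $(\pi_\theta)_{\theta\in\Theta}$ can be simulated but its likelihood cannot be evaluated. Given observations $Y^n\sim\mathbb P=P^{\otimes n}$, a prior $\pi$ and a distance $D$ between the summaries of two samples, Ridgway (2017) studies the pseudo-posterior

$$\varrho(d\theta,dx)\propto e^{-\lambda D(x,Y^n)}\,\pi_\theta(dx)\,\pi(d\theta).\tag{1}$$

An unusual feature of that paper is that its main object is the marginal $\varrho_X$ of the *pseudo-data*. Its oracle inequalities compare the expected summary under $\varrho_X$ with the expected summary under $\mathbb P$. They start with the distance from the truth to the best element of the model, and they are applied with $\lambda=o(n)$. The paper considers guarantees in Kullback–Leibler or Hellinger loss to be out of reach without further assumptions. It leaves open whether a rich family of statistics, perhaps under the max-norm, allows nonparametric inference.

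The parameter cannot leave the model, but the pseudo-data can. We therefore ask: **how close is $\varrho_X$ to $\mathbb P$ itself, in a loss that does not refer to the summaries?** Copying the observations is no solution, since it has infinite Kullback–Leibler loss when $P$ has no atoms.

The answer is that the pseudo-data can attain the best rate of any estimator. For example, let $D$ be the Kolmogorov–Smirnov distance between samples on the line. Suppose that the logarithm of the ratio between the true density and each model density has total variation at most $L$. Take any prior, even a point mass, and $\lambda=cn$ with $c>L$. Then the law $\widehat P$ of one pseudo-observation satisfies

$$\mathbb E\,\mathcal K(\widehat P,P)\le Cn^{-2/3}.$$

This is the minimax rate, even for a statistician who can evaluate the likelihood. The model may stay at a fixed positive distance from $P$.

Existing theory for misspecified ABC concerns the parameter, which concentrates near a pseudo-true value (Bernton et al., 2019; Frazier et al., 2020). Legramanti et al. (2025) treat general integral probability metrics through Rademacher complexity. Their bounds are in the ABC distance and retain the misspecification term. Nguyen (2026) obtains minimax rates for ABC in nonparametric models, where the unknown function is the parameter and carries the prior. Ratmann et al. (2009) use the discrepancies of the pseudo-data for model criticism. To our knowledge, no earlier result gives optimal rates for an output of ABC when the truth is at a fixed distance from the support of the prior.

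The reason to expect such a result is classical. A sample conditioned on its empirical moments resembles a sample from an exponential tilt (Csiszár, 1984; Dembo and Kuelbs, 1998; Cattiaux and Gozlan, 2007), a fact also used in texture synthesis (Wu et al., 2000). Fitting the tilt by maximum likelihood is an established method of density estimation (Barron and Sheu, 1991; Efron and Tibshirani, 1996; Dudík et al., 2007). At the population level, a norm penalty on the moments is dual to a constraint on the tilt (Altun and Smola, 2006; Dupuis and Mao, 2022).

These facts do not supply the rate. The pseudo-sample fluctuates as much as the data, and the usual comparison with a product measure leaves an error of order $\mathbb ED$, hence at least $n^{-1/2}$. To go below this we bound the probability that two independent samples have much closer summaries than they typically do. Our tool is the duality theorem for metric entropy of Artstein et al. (2004). For Gaussian measures, the link between entropy duality and small balls is due to Kuelbs and Li (1993). For the link between randomly centred balls and quantization, see Dereich and Lifshits (2005).

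Section 2 sets the framework. Section 3 gives the oracle inequality and an adaptive bound, and Section 4 derives rates from them. All proofs are in Section 5.

#### Notation

We write $\nu f=\int f\,d\nu$ and $\sigma^2(f)=P(f-Pf)^2$. Expectation over the observations is $\mathbb E$. The Kullback–Leibler divergence is $\mathcal K$, and the Rényi divergence of order two is

$$\mathcal R(\nu,\nu')=\log\int\Big(\frac{d\nu}{d\nu'}\Big)^2d\nu'\ \ge\ \mathcal K(\nu,\nu').$$

The least number of closed $\sigma$-balls of radius $t$ covering a class $\mathcal G$ is $N(\mathcal G,t)$. Its bracketing number in $L^2(P)$ is $N_{[\,]}(\mathcal G,t)$. Constants $C$ may change from line to line.

## 2 Set up and definitions

The summary of a sample $x\in\mathcal X^n$ consists of its empirical moments $S_xf=n^{-1}\sum_i f(x_i)$, for $f$ in a class $\mathcal F$. We put

$$d(\nu,\nu')=\sup_{f\in\mathcal F}|\nu f-\nu'f|,\qquad D(x,y)=d(S_x,S_y).$$

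This includes every norm on a finite vector of bounded empirical moments.

**Definition 1.** For $\lambda\in(0,\infty]$ and $h\ge0$, the pseudo-posterior is

$$\varrho(d\theta,dx)\propto e^{-\lambda(D(x,Y^n)-h)_+}\,\pi_\theta(dx)\,\pi(d\theta),$$

with $\infty\cdot0=0$. Its marginal in $x$ is $\varrho_X$, and the law of $X_1$ under $\varrho_X$ is $\widehat P$.

The case $h=0$ is (1). The case $\lambda=\infty$ is accept–reject ABC with window $h$.

**Definition 2.** The approximation error of a function $g$ is

$$A(g)=\log Pe^{-2g}+2\log Pe^{g}.$$

It does not change when a constant is added to $g$. If $|g-Pg|\le B$, then $e^u\le1+u+u^2e^{|u|}/2$ gives

$$0\le A(g)\le3e^{2B}\sigma^2(g).\tag{2}$$

### 2.1 Assumptions and discussion

**(A1)** The class $\mathcal F$ is convex, symmetric and uniformly bounded. It has a countable subset of measurable functions such that every element of $\mathcal F$ is the pointwise limit of a sequence in that subset.

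Taking the symmetric convex hull does not change $d$. The countable subset serves only for measurability.

**(A2)** For every $\theta$, $\pi_\theta=P_\theta^{\otimes n}$, where $P_\theta$ and $P$ are mutually absolutely continuous. We write $v_\theta=\log(dP/dP_\theta)$.

We call $v_\theta$ the *correction*. Smoothness will be required only of the correction. The measures $P$ and $P_\theta$ themselves may be very irregular. Under (A2) the measure $\varrho_X$ is exchangeable, so superadditivity of $\mathcal K$ with respect to a product measure gives

$$n\,\mathcal K(\widehat P,P)\le\mathcal K(\varrho_X,\mathbb P)\le\mathcal R(\varrho_X,\mathbb P).\tag{3}$$

**(A3)** The numbers $c,\varepsilon>0$ satisfy

$$\mathbb E\sup_{f\in c\mathcal F,\ \sigma(f)\le\varepsilon}(S_{Y^n}-P)f\le\varepsilon^2,\qquad \log N(c\mathcal F,\varepsilon)\le n\varepsilon^2.$$

The expectation may be read as an outer expectation. These are the usual local complexity and entropy conditions for likelihood methods over a class of tilts. Neither involves the model or the prior.

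Assumptions (A1) and (A2) are in force throughout.

## 3 Theoretical bounds

The first lemma is deterministic. It says that the kernel absorbs any part of the correction that the distance controls.

**Lemma 1.** *Fix the observed sample $y$, a finite $b\in[0,\lambda/n]$ and $f\in b\mathcal F$. Put*

$$U(x)=\lambda(D(x,y)-h)_++n(S_x-S_y)f+nbh.$$

*Then $U\ge0$. If $\mathbb Pe^{-U/2}>0$, then for every $\theta$,*

$$\mathcal R\big(\varrho(\cdot\mid\theta),\mathbb P\big)\le nA(v_\theta-f)-4\log\mathbb Pe^{-U/2}.$$

*Proof.* See Section 5.2.

The last term is computed under the *true* distribution. When $h=0$ we have $U\le2\lambda D$, so this term is at most $4\Phi(y)$, where

$$\Phi(y)=-\log\int e^{-\lambda D(x,y)}\,\mathbb P(dx).$$

The main step is to bound $\Phi$.

**Lemma 2.** *Assume (A3) and let $\lambda=cn$. For a universal constant $C$,*

$$\mathbb E\,\Phi(Y^n)\le Cn\varepsilon^2+2\log2.$$

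*Proof.* See Section 5.3.

**Theorem 1.** *Assume (A3), and let $h=0$ and $\lambda=cn$. For every prior and every $n\ge1$,*

$$\mathbb E\,\mathcal K(\widehat P,P)\le\frac1n\,\mathbb E\,\mathcal R(\varrho_X,\mathbb P)\le\sup_{\theta}\inf_{f\in c\mathcal F}A(v_\theta-f)+C\varepsilon^2+\frac6n,$$

*where $C$ is universal.*

*Proof.* See Section 5.4.

### 3.1 Interpretation of the results

The distance from $P$ to the model does not appear in Theorem 1. It is replaced by the distance from the correction to $c\mathcal F$, which can be zero under gross misspecification. The dimension of $\Theta$ and the prior mass do not appear either. In exchange, the approximation term is a supremum over $\theta$, because the pseudo-posterior may favour a simulator whose errors the distance hardly sees. Any set of full prior measure suffices in this supremum.

The bound covers several pseudo-observations at once. As in (3), the law of $(X_1,\dots,X_k)$ has Kullback–Leibler divergence at most $\mathcal R(\varrho_X,\mathbb P)/\lfloor n/k\rfloor$ from $P^{\otimes k}$. In the example of the introduction, $o(n^{2/3})$ pseudo-observations are therefore asymptotically indistinguishable from fresh draws from $P$, even to someone who knows both $P$ and $Y^n$.

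*Remark 1.* These temperatures also change the inference on $\theta$. Suppose that $h=0$ and every $v_\theta$ lies in $c\mathcal F+\mathbb R$. Choosing $f=v_\theta$ up to a constant in Lemma 1 gives

$$\pi_\theta(e^{-\lambda D})=e^{-nS_yv_\theta}\,\mathbb Pe^{-U},\qquad e^{-2\Phi(y)}\le\mathbb Pe^{-U}\le1.$$

The first factor is the likelihood. So the marginal in $\theta$ is within a factor $e^{2\Phi(y)}$ of the ordinary posterior, and it need not concentrate at the minimum distance parameter of Ridgway (2017).

*Remark 2.* Exact sampling is not needed. By the variational formula for $\mathcal K$, any law $\nu$ on $\mathcal X^n$ satisfies

$$\mathcal K(\nu,\mathbb P)\le2\mathcal K(\nu,\varrho_X)+\mathcal R(\varrho_X,\mathbb P).$$

A sampling error of order $n\varepsilon^2$ thus preserves the rate. If $\mathcal F$ is bounded by one, the Metropolis move that resimulates a single $X_i$ from $P_\theta$ is accepted with probability at least $e^{-2c}$. We make no claim about its mixing time.

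### 3.2 Adaptive bounds

The best choice of $c$ in Theorem 1 depends on the correction. With the max-norm and a positive window, one procedure works across degrees of smoothness and sparsity.

**(A4)** For a probability measure $\mu$, the functions $1,\phi_1,\dots,\phi_m$ are orthonormal in $L^2(\mu)$ and bounded by $K$. Moreover $P\ge\kappa\mu$ for some $\kappa>0$, and

$$D(x,y)=\max_{j\le m}|(S_x-S_y)\phi_j|.$$

For $a\in\mathbb R^m$ put $f_a=\sum_ja_j\phi_j$, so that $\mathcal F=\{f_a:\|a\|_1\le1\}$. Let $\|a\|_0$ be the number of nonzero entries of $a$, and let

$$\|a\|_{1/2}=\Big(\sum_j|a_j|^{1/2}\Big)^2\le\|a\|_0\|a\|_1.$$

**Theorem 2.** *Assume (A4). Let $\delta\in(0,1)$, $\lambda\in(0,\infty]$ and*

$$\ell=\log(8mn/\delta),\qquad h=2K\sqrt{2\ell/n}.$$

*With probability at least $1-\delta$, for every prior, the pseudo-posterior is well defined and*

$$\frac1n\mathcal R(\varrho_X,\mathbb P)\le\sup_\theta\inf_{\|a\|_1\le\lambda/n}\big\{A(v_\theta-f_a)+\operatorname{pen}(a)\big\}+\frac3n.$$

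*Here $\operatorname{pen}(a)=4h\|a\|_1$ if $\|a\|_0>\kappa/(4Kh)$, and otherwise*

$$\operatorname{pen}(a)=\min\Big\{4h\|a\|_1,\ \frac{280K^3}{\kappa}\big(\|a\|_0+\|a\|_{1/2}\big)\frac\ell n\Big\}.$$

*Proof.* See Section 5.5.

Suppose that each correction is, up to a constant, a combination of $k$ of the statistics with $\|a\|_1$ bounded. Then accept–reject ABC has loss $O(k\ell/n)$. It needs to know neither $k$ nor which statistics the model gets wrong. Bounds of this form are known for $\ell_1$-penalized likelihood (van de Geer, 2008). Here no likelihood is evaluated and no tilt is fitted.

## 4 Examples of bounds

### 4.1 Bounds for classical distances

In this subsection $h=0$, the class $\mathcal F$ is bounded by one, and for some $\alpha\in(0,2)$,

$$\log N_{[\,]}(\mathcal F,t)\le Bt^{-\alpha}\qquad(t>0).\tag{4}$$

**Corollary 1.** *Suppose that $v_\theta\in L\mathcal F+\mathbb R$ for every $\theta$, and let $\lambda=cn$ with $c>L>0$. For a constant $C=C(\alpha,B,c,L)$,*

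$$\frac1n\,\mathbb E\,\mathcal R(\varrho_X,\mathbb P)\le Cn^{-2/(2+\alpha)},\qquad \mathbb E\,d(\widehat P,S_{Y^n})\le Cn^{-2/(2+\alpha)}.$$

*Conversely, let $P_0$ be a law under which (4) holds and $\log N(\mathcal F,t)\ge B't^{-\alpha}$ for small $t$, with $B'>0$. Put $\mathcal P=\{P\propto e^fP_0:f\in L\mathcal F\}$. For the simulator $P_0$ the upper bounds hold uniformly on $\mathcal P$. For some $c_0>0$ and all large $n$, every estimator $\widetilde P$, even one that knows $P_0$, satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal K(\widetilde P,P)\ge c_0n^{-2/(2+\alpha)}.$$

*The lower bound also holds for the squared Hellinger loss.*

In the following cases (4) holds for every $P$ (van der Vaart and Wellner, 1996, Section 2.7; Birman and Solomjak, 1967). The lower entropy bound holds when $P_0$ has a density bounded below on an interval or a cube.

| Distance | Correction | $\alpha$ | Rate |
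|---|---|---|---|
| Kolmogorov–Smirnov on $\mathbb R$ | left-continuous, of bounded variation | $1$ | $n^{-2/3}$ |
| Wasserstein-1 on $[0,1]$ | Lipschitz | $1$ | $n^{-2/3}$ |
| Maximum mean discrepancy of $H^s([0,1]^q)$, $s>q/2$ | in $H^s$ | $q/s$ | $n^{-2s/(2s+q)}$ |

The second bound of Corollary 1 is $o(n^{-1/2})$. So $\widehat P$ also estimates the expected summaries as accurately as the empirical measure does, and the misspecification term disappears in Ridgway's loss too. Nickl (2007) proves the analogous property for maximum likelihood estimators.

A temperature of this order is necessary, and for a fixed simulator the critical constant is exact.

**Proposition 1.** *Let the model consist of one law $P_0$, with bounded correction $v$, and assume (4). Put*

$$c^\star=\inf\Big\{c>0:\ \inf_{f\in c\mathcal F}\sigma(v-f)=0\Big\}.$$

*If $\lambda=cn$ with $c>c^\star$, then $\mathbb E\,\mathcal K(\widehat P,P)=O(n^{-2/(2+\alpha)})$. If $\lambda\le cn$ with $c<c^\star$, then*

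$$\liminf_{n\to\infty}\mathbb E\|\widehat P-P\|_{TV}>0.$$

### 4.2 Hölder corrections

Let $\mu$ be the uniform law on the torus $\mathbb T^q$. Let $(\phi_j)$ be the nonconstant functions of the real Fourier basis, with frequencies $k_j\in\mathbb Z^q$. Suppose that $P\ge\kappa\mu$ and that every $v_\theta$ has $\beta$-Hölder norm at most $L$, for some $\beta>0$.

**Corollary 2.** *The following bounds hold for all large $n$, with constants that do not otherwise depend on $P$, the model or the prior.*

*(i) Let $s>\max(\beta,q/2)$ and $D(x,y)^2=\sum_j|k_j|^{-2s}\{(S_x-S_y)\phi_j\}^2$. Take $h=0$ and $\lambda=C_0n^{1+(s-\beta)/(2\beta+q)}$, with $C_0$ large enough. Then*

$$\mathbb E\,\mathcal K(\widehat P,P)\le Cn^{-2\beta/(2\beta+q)}.$$

*(ii) Let $D$ be the max-norm over the frequencies $|k_j|_\infty\le n$. Take the window of Theorem 2 with $\delta=1/n$, and any $\lambda\in[n^2,\infty]$. With probability at least $1-1/n$,*

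$$\mathcal K(\widehat P,P)\le C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+q)}.$$

Part (i) gives the classical minimax rate at every smoothness. The procedure in (ii) depends on none of $\beta$, $L$ and $\kappa$.

*Remark 3.* The proof of (ii) also applies to binary regression with random design. Take $x=(t,z)\in\mathbb T^q\times\{-1,1\}$, the statistics $\phi_j(t)$, $z$ and $z\phi_j(t)$, and corrections that are Hölder in $t$. Let $r$ and $\widehat r$ be the regression functions under $P$ and $\widehat P$. The chain rule and Pinsker's inequality give $\widehat P(\widehat r-r)^2\le2\mathcal K(\widehat P,P)$. In this setting the max-norm allows the inference on a function that Ridgway hoped for.

## 5 Proofs and supporting results

### 5.1 Preliminary results

We use the following two published results. For sets $E,E'$ in a Euclidean space, $\mathsf N(E,E')$ denotes the least number of translates of $E'$ covering $E$.

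*Duality of metric entropy* (Artstein et al., 2004, Theorem 1). There are universal constants $a_0,b_0$ such that, in every dimension, every symmetric convex body $T$ satisfies

$$\log\mathsf N(\mathsf B,a_0T^\circ)\le b_0\log\mathsf N(T,\mathsf B).\tag{5}$$

Here $\mathsf B$ is the Euclidean unit ball and $T^\circ$ is the polar body.

*Bracketing inequality* (van der Vaart and Wellner, 1996, Lemma 3.4.2). Suppose that every $g\in\mathcal G$ has $Pg^2<u^2$ and $|g|\le M$. With $I=\int_0^u\{1+\log N_{[\,]}(\mathcal G,t)\}^{1/2}dt$,

$$\mathbb E\sup_{g\in\mathcal G}|(S_{Y^n}-P)g|\le C\Big(\frac I{\sqrt n}+\frac{MI^2}{u^2n}\Big).\tag{6}$$

We also note that $\nu\mapsto e^{\mathcal R(\nu,\mathbb P)}$ is convex, so that

$$\mathcal R(\varrho_X,\mathbb P)\le\sup_\theta\mathcal R\big(\varrho(\cdot\mid\theta),\mathbb P\big).\tag{7}$$

### 5.2 Proof of Lemma 1

We have $|(S_x-S_y)f|\le bD$. Hence $U\ge\lambda(D-h)_+-nb(D-h)\ge0$.

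Put $r(x)=nS_x(v_\theta-f)$. We may assume $A(v_\theta-f)<\infty$. Since $\pi_\theta(dx)=e^{-nS_xv_\theta}\mathbb P(dx)$, the density of $\varrho(\cdot\mid\theta)$ with respect to $\mathbb P$ is $e^{-U-r}/Z$, with $Z=\mathbb Pe^{-U-r}$. As $U\ge0$,

$$\mathcal R\big(\varrho(\cdot\mid\theta),\mathbb P\big)\le\log\mathbb Pe^{-2r}-2\log Z.$$

The Cauchy–Schwarz inequality gives $(\mathbb Pe^{-U/2})^2\le Z\,\mathbb Pe^r$. By independence, $\log\mathbb Pe^{-2r}+2\log\mathbb Pe^r=nA(v_\theta-f)$. Combining these three relations proves the lemma. ∎

### 5.3 Proof of Lemma 2

We construct a partition of $\mathcal X^n$ that has small entropy and cells of small diameter.

Write $\mathcal G=c\mathcal F$. Let $H$ be the Hilbert space of centred functions in $L^2(P)$, and put $\bar f=f-Pf$. For a linear functional $\Lambda$ on $V=\operatorname{span}\mathcal G$, put $\|\Lambda\|=\sup_{f\in\mathcal G}|\Lambda f|$. An element $g\in H$ acts on $V$ by $f\mapsto\langle g,\bar f\rangle$. In this notation $\lambda D(x,y)=n\|S_x-S_y\|$.

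*Step 1: a net of the Hilbert ball.* Let $g_1,\dots,g_M\in H$, with $M\ge2$, satisfy $\|g_i\|_H\le\varepsilon$ and $\|g_i-g_j\|>2a_0\varepsilon^2$ for $i\ne j$. Choose $f_{ij}\in\mathcal G$ with $\langle g_i-g_j,\bar f_{ij}\rangle>2a_0\varepsilon^2$. Let $E$ be the span of the $\bar f_{ij}$, let $\mathsf B$ be its unit ball, and let $T$ be the symmetric convex hull of the $\bar f_{ij}$.

The body $T$ lies in the image of $\mathcal G$ in $H$. Projecting the centres of a cover of that image onto $E$ gives $\mathsf N(T,\varepsilon\mathsf B)\le e^{n\varepsilon^2}$. The projections of the $g_i$ lie in $\varepsilon\mathsf B$, and no translate of $a_0\varepsilon^2T^\circ$ contains two of them. By (5) applied to $T/\varepsilon$,

$$\log M\le\log\mathsf N(\varepsilon\mathsf B,a_0\varepsilon^2T^\circ)\le b_0n\varepsilon^2.$$

Fix a maximal separated family $g_1,\dots,g_M$, now allowing $M=1$. Every $g$ with $\|g\|_H\le\varepsilon$ satisfies $\|g-g_j\|\le2a_0\varepsilon^2$ for some $j$.

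*Step 2: splitting the empirical process.* Fix $y$ and put $\Lambda_y=S_y-P$. Define

$$W(y)=\varepsilon^{-2}\sup\{\Lambda_yf:\ f\in\mathcal G,\ \sigma(f)\le\varepsilon\}.$$

This is finite by (A1), and $\mathbb EW(Y^n)\le1$ by (A3). Let $p$ be the Minkowski functional of $\mathcal G$ on $V$. By homogeneity and symmetry,

$$|\Lambda_yf|\le W\varepsilon^2\max\{p(f),\sigma(f)/\varepsilon\}\le W\varepsilon^2p(f)+W\varepsilon\|\bar f\|_H.$$

View $\Lambda_y$ as a functional on the subspace $\{(f,\bar f):f\in V\}$ of $V\times H$. By the Hahn–Banach theorem it extends to $V\times H$, dominated by the seminorm $(f,u)\mapsto W\varepsilon^2p(f)+W\varepsilon\|u\|_H$. Restricting the extension to the two factors gives $g\in H$ with

$$\|g\|_H\le W\varepsilon,\qquad\|\Lambda_y-g\|\le W\varepsilon^2.$$

For any positive integer $t\ge W(y)$, Step 1 applied to $g/t$ provides an index $j$ such that

$$\|\Lambda_y-tg_j\|\le(1+2a_0)\,t\varepsilon^2.\tag{8}$$

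*Step 3: the partition.* Let $\tau(y)$ be the least positive integer $t$ for which (8) holds for some $j$, and let $J(y)$ be the least such $j$. These maps are measurable by (A1). Since $\tau\le1+W$, we have $\mathbb E\tau\le2$. Comparing the law of $(\tau,J)$ with the weights $2^{-t}/M$ bounds its Shannon entropy by $2\log2+\log M$.

Let $\mathcal C(y)$ be the set of samples that have the same $(\tau,J)$ as $y$. For $x\in\mathcal C(y)$, inequality (8) gives $\|S_x-S_y\|\le2(1+2a_0)\tau(y)\varepsilon^2$. Hence

$$\Phi(y)\le-\log\mathbb P(\mathcal C(y))+2(1+2a_0)\,\tau(y)\,n\varepsilon^2.$$

The observations also have law $\mathbb P$, so the expectation of the first term is the entropy of $(\tau,J)$. Therefore

$$\mathbb E\,\Phi(Y^n)\le2\log2+(b_0+4+8a_0)\,n\varepsilon^2.\qquad∎$$

### 5.4 Proof of Theorem 1

Apply Lemma 1 with $b=c$, using $U\le2\lambda D$. Together with (7), this gives for every $y$

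$$\mathcal R(\varrho_X,\mathbb P)\le n\sup_\theta\inf_{f\in c\mathcal F}A(v_\theta-f)+4\Phi(y).$$

Take expectations, and use Lemma 2, inequality (3) and $8\log2<6$. ∎

### 5.5 Proof of Theorem 2

A wrong simulator pushes the pseudo-data against the boundary of the acceptance region. We therefore need a small ball estimate around a prescribed point of that boundary. We obtain it by steering the sample one observation at a time, with the drift of a discrete Brownian bridge. Note that $K\ge1$, $\kappa\le1$ and $nh^2=8K^2\ell$.

**Lemma 3.** *Let $J\subset\{1,\dots,m\}$ have size $k$, with $1\le k\le\kappa/(4Kh)$. For $j\in J$, let $|u_j|\le2h$ and $p_j>0$, with $\sum_{j\in J}p_j=1$. Put $\eta_j=Kh^2/(\kappa p_j)$. Let $G$ be the set of samples $x$ such that*

$$|(S_x-P)\phi_j-u_j|\le\eta_j\quad(j\in J),\qquad|(S_x-P)\phi_j|\le h/2\quad(j\notin J).$$

*Then $-\log\mathbb P(G)\le69K^2k\ell/\kappa$.*

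*Proof.* For $j\in J$ and $0\le i\le n$, put

$$\gamma_j=\frac{\kappa p_j}{2K},\qquad L_j=\frac{4K^2\ell}{\gamma_j^2}\ge1,\qquad w_{ij}=L_j+n-i.$$

We define a law $\nu$ on $\mathcal X^n$ recursively, starting from $M_0=0\in\mathbb R^J$. At step $i$, set $b_i=u-M_{i-1}$ if $K\|u-M_{i-1}\|_1\le\kappa$, and $b_i=0$ otherwise. Draw $X_i$ from

$$Q_i=P+\Big(\sum_{j\in J}b_{ij}\phi_j\Big)\mu.$$

This is a probability measure by (A4). Then put

$$\xi_{ij}=\phi_j(X_i)-Q_i\phi_j\quad(j\le m),\qquad M_{ij}=M_{i-1,j}+\xi_{ij}/w_{ij}\quad(j\in J).$$

By orthonormality, $Q_i\phi_j=P\phi_j+b_{ij}$ for $j\in J$, and $Q_i\phi_j=P\phi_j$ for $j\notin J$.

We first show that $\nu(G)\ge1/2$. Each $\xi_{ij}$ is a martingale difference that lies in a predictable interval of length $2K$. Also $\sum_{t\le i}w_{tj}^{-2}\le2/w_{ij}\le2/L_j$. The Azuma–Hoeffding inequality gives

$$\nu(|M_{ij}|>\gamma_j)\le2e^{-\ell}\quad(j\in J),\qquad\nu\big(|(S_X-P)\phi_j|>h/2\big)\le2e^{-\ell}\quad(j\notin J).$$

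With probability at least $1-2mne^{-\ell}\ge1/2$, none of these events occurs. In that case, for every $i$,

$$K\|u-M_{i-1}\|_1\le2Kkh+K\sum_j\gamma_j\le\kappa,$$

so $b_i=u-M_{i-1}$ at every step. Since $w_{i-1,j}-1=w_{ij}$, induction on $i$ then gives

$$\sum_{t\le i}\big(\phi_j(X_t)-P\phi_j-u_j\big)=w_{ij}M_{ij}.$$

At $i=n$ the right side is at most $L_j\gamma_j=n\eta_j$ in absolute value. Hence $\nu(G)\ge1/2$.

We now bound the cost of steering. As $d\mu/dP\le1/\kappa$,

$$\mathcal K(Q_i,P)\le\chi^2(Q_i,P)\le\|b_i\|_2^2/\kappa\le\|u-M_{i-1}\|_2^2/\kappa.$$

Moreover $\nu(M_{ij})=0$ and $\nu(M_{ij}^2)\le2K^2/w_{ij}$. By the chain rule,

$$\mathcal K(\nu,\mathbb P)\le\frac k\kappa\big(4nh^2+2K^2\log(n+1)\big)\le\frac{34K^2k\ell}\kappa.$$

Data processing gives $\nu(G)\log\{1/\mathbb P(G)\}\le\mathcal K(\nu,\mathbb P)+\log2$. The lemma follows because $2\log2\le\ell$. ∎

We turn to the theorem. Let $\Omega=\{x:\max_j|(S_x-P)\phi_j|\le h/2\}$. Hoeffding's inequality gives $\mathbb P(\Omega)\ge1-\delta/4$. Fix $y\in\Omega$. Then $D(\cdot,y)\le h$ on $\Omega$, so the pseudo-posterior is well defined by (A2).

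Fix $a$ with $\|a\|_1\le\lambda/n$, and apply Lemma 1 with $f=f_a$ and $b=\|a\|_1$. On the set $\{D\le h\}$,

$$U(x)=n\sum_j|a_j|\big\{h+\operatorname{sgn}(a_j)(S_x-S_y)\phi_j\big\}.\tag{9}$$

In particular $U\le2nh\|a\|_1$ on $\Omega$, and so

$$-4\log\mathbb Pe^{-U/2}\le4nh\|a\|_1+3.\tag{10}$$

Suppose now that $1\le k=\|a\|_0\le\kappa/(4Kh)$. Apply Lemma 3 on the support $J$ of $a$, with

$$p_j=\frac1{2k}+\frac{|a_j|^{1/2}}{2\sum_l|a_l|^{1/2}},\qquad u_j=(S_y-P)\phi_j-\operatorname{sgn}(a_j)(h-\eta_j).$$

Here $\eta_j\le2kKh^2/\kappa\le h/2$, so $|u_j|\le2h$ as required. For $x\in G$ and $j\in J$, the number $\operatorname{sgn}(a_j)(S_x-S_y)\phi_j$ lies in $[-h,-h+2\eta_j]$. For $j\notin J$ we have $|(S_x-S_y)\phi_j|\le h$. Hence $D\le h$ on $G$, and (9) gives

$$U/2\le n\sum_{j\in J}|a_j|\eta_j\le\frac{16K^3\ell}\kappa\|a\|_{1/2}\qquad\text{on }G.$$

It follows that

$$-4\log\mathbb Pe^{-U/2}\le\frac{280K^3\ell}\kappa\big(\|a\|_0+\|a\|_{1/2}\big).\tag{11}$$

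Bounds (10) and (11) hold for all admissible $a$ on the single event $Y^n\in\Omega$. Lemma 1 and (7) complete the proof. ∎

### 5.6 Proofs for Section 4

#### 5.6.1 Proof of Corollary 1

Apply (6) with $u=2\varepsilon$ to the class $\{f-Pf:f\in c\mathcal F,\ \sigma(f)\le\varepsilon\}$. Centring at most doubles the size of a bracket. So for $\varepsilon\le1$ the expectation in (A3) is at most

$$C\big(\varepsilon^{1-\alpha/2}n^{-1/2}+\varepsilon^{-\alpha}n^{-1}\big).$$

Both parts of (A3) therefore hold for large $n$ with $\varepsilon=C_1n^{-1/(2+\alpha)}$ and $C_1$ large. The remaining values of $n$ are absorbed in the constant, since (A3) always holds with $\varepsilon=1+c$. The approximation term in Theorem 1 is zero, which proves the first bound.

For the second bound, choose $f\in L\mathcal F$ with $v_\theta-f$ constant. Then $\varrho(\cdot\mid\theta)\propto e^{-U}\mathbb P$, and $(c-L)nD\le U\le2\lambda D$. Nonnegativity of $\mathcal K(\varrho(\cdot\mid\theta),\mathbb P)$ and Jensen's inequality give

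$$(c-L)\,n\,\varrho(D\mid\theta)\le\varrho(U\mid\theta)\le-\log\mathbb Pe^{-U}\le2\Phi(y).$$

Exchangeability gives $d(\widehat P,S_y)\le\varrho(D)$, and Lemma 2 concludes.

On $\mathcal P$, the densities with respect to $P_0$ lie in $[e^{-2L},e^{2L}]$. So (4) holds uniformly on $\mathcal P$, with a larger $B$. For the same reason, the Kullback–Leibler divergence and the squared Hellinger distance between the tilts by $f$ and $f'$ are both comparable to $\operatorname{Var}_{P_0}(f-f')$.

The lower bound now follows by the argument of Yang and Barron (1999). Put $\varepsilon_n=n^{-1/(2+\alpha)}$. Choose $f$ uniformly in a maximal $\eta\varepsilon_n$-separated subset of $L\mathcal F$. For large $n$, the logarithm of the size of this subset is at least $B'L^\alpha\eta^{-\alpha}n\varepsilon_n^2$. Comparison with the uniform mixture over an $\varepsilon_n$-net bounds the mutual information between $f$ and $Y^n$ by $Cn\varepsilon_n^2$, with $C$ independent of $\eta$. For $\eta$ small, Fano's inequality gives a squared Hellinger risk of at least a constant times $\varepsilon_n^2$. The divergence $\mathcal K(\widetilde P,P)$ dominates this loss. ∎

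#### 5.6.2 Proof of Proposition 1

If $c>c^\star$, the approximation term in Theorem 1 is zero by (2), and (A3) was verified in Section 5.6.1.

Let $c<c^\star$. Then $v-Pv$ lies outside the closure in $H$ of the centred class $c\mathcal F$. By separation there is $g\in H$ with

$$P(gv)>\sup_{f\in c\mathcal F}P(gf).$$

Bounded functions are dense in $H$ and $\mathcal F$ is bounded, so we may take $g$ bounded. For small $t>0$, the measure $Q=(1-tg)P$ is a probability measure with $Q\le2P$, and

$$\mathcal K(Q,P_0)+c\,d(Q,P)\le t^2Pg^2+Pv-tP(gv)+t\sup_{f\in c\mathcal F}P(gf).$$

Fix $t$ so small that the right side equals $Pv-\eta$ with $\eta>0$.

The measure $\varrho_X$ minimizes $\nu\mapsto\mathcal K(\nu,P_0^{\otimes n})+\lambda\nu(D)$. Also $\mathcal K(\varrho_X,P_0^{\otimes n})=\mathcal K(\varrho_X,\mathbb P)+n\widehat Pv$. Comparing with $\nu=Q^{\otimes n}$ gives

$$\widehat Pv\le\mathcal K(Q,P_0)+c\,Q^{\otimes n}(D)\le Pv-\eta+c\int d(S_x,Q)\,Q^{\otimes n}(dx)+c\,d(S_{Y^n},P).$$

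By (4) and $Q\le2P$, the class $\mathcal F$ has finite bracketing numbers under both $P$ and $Q$. The last two terms therefore tend to zero in expectation. Thus $\liminf\mathbb E(P-\widehat P)v\ge\eta$, and the claim follows because $v$ is bounded. ∎

#### 5.6.3 Proof of Corollary 2

Fix $\theta$. By Jackson's theorem there are trigonometric polynomials $T_N$, of degree at most $N$ in each variable, with $\|v_\theta-T_N\|_\infty\le CN^{-\beta}$. By (2), $A(v_\theta-T_N)\le CN^{-2\beta}$.

Take $N=2^r$, and let $a$ be the vector of nonconstant Fourier coefficients of $T_N$. The difference $T_{2^i}-T_{2^{i-1}}$ has at most $C2^{iq}$ coefficients, whose Euclidean norm is at most $C2^{-i\beta}$. Summing over $i\le r$ and using Hölder's inequality,

$$\|a\|_1\le C\sum_{i\le r}2^{i(q/2-\beta)},\qquad\|a\|_{1/2}^{1/2}\le C\sum_{i\le r}2^{i(3q/4-\beta/2)}.\tag{12}$$

For $s>\beta$, the same decomposition gives $(\sum_j|k_j|^{2s}a_j^2)^{1/2}\le CN^{s-\beta}$.

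(i) Here $\mathcal F=\{f_b:\sum_j|k_j|^{2s}b_j^2\le1\}$, which satisfies (A1) because $s>q/2$. Choose $N\le n^{1/(2\beta+q)}<2N$ and $c=\lambda/n$. Then $f_a\in c\mathcal F$ when $C_0$ is large.

We check (A3) with $\varepsilon=C_1N^{-\beta}$. If $f_b\in c\mathcal F$ and $\sigma(f_b)\le\varepsilon$, then $\|b\|_2\le\varepsilon/\sqrt\kappa$. Split the Fourier series at frequency $N$, and apply the Cauchy–Schwarz inequality to each part. The expectation in (A3) is then at most

$$C\varepsilon\sqrt{N^q/n}+Cc\sqrt{N^{q-2s}/n}\le C(C_1+C_0)N^{-2\beta}.$$

The entropy bound for Sobolev balls gives $\log N(c\mathcal F,\varepsilon)\le C(c/\varepsilon)^{q/s}\le CN^q$ when $C_1\ge C_0$. Both conditions of (A3) hold for $C_1$ large, and Theorem 1 applies.

(ii) Here $K=\sqrt2$ and $\ell$ is of order $\log n$. Take $N$ to be a power of two within a factor two of $c_1(n/\ell)^{1/(2\beta+q)}$, where $c_1$ is a small constant. For large $n$ we have $N\le n$ and $\|a\|_1\le n\le\lambda/n$.

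If $\beta<q/2$, then (12) gives

$$\operatorname{pen}(a)\le CN^{q/2-\beta}\sqrt{\ell/n}\le CN^{-2\beta}.$$

If $\beta\ge q/2$, then $\|a\|_0\le(2N+1)^q\le\kappa/(4Kh)$ for $c_1$ small, and (12) gives $\|a\|_{1/2}\le CN^q$. Hence

$$\operatorname{pen}(a)\le CN^q\ell/n\le CN^{-2\beta}.$$

All these bounds are uniform in $\theta$, so Theorem 2 and (3) give the result. ∎

## 6 Summary

When the inverse temperature is a large enough multiple of $n$, the distance in ABC defines a nonparametric family of corrections to the simulator. Under the entropy conditions of Corollary 1, the pseudo-data learn the right correction at the minimax rate, whatever the prior. For a fixed simulator they are inconsistent below an explicit constant. With the max-norm, the ordinary accept–reject version adapts to unknown sparsity and smoothness.

Two questions remain. We have not bounded the cost of sampling at these temperatures, where naive rejection is impractical. Also, for classes too large for (4), Theorem 1 need not give the minimax rate. For the Wasserstein-1 distance on a cube of dimension $q\ge3$ it gives only $n^{-1/q}$, and we do not know the exact rate of the pseudo-data in that case.
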